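# What a Finite Energy-Storage Device Can Hide Forever: A Complete Invariant for Markov Households

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smart meters record for years, whereas a battery that perturbs their readings has a fixed capacity. We determine which households such a battery can keep confusable for an unlimited time. Each household is a finite irreducible Markov chain whose transitions consume bounded amounts of energy, with discrete or piecewise analytic distributions. The battery is lossless, and its power limit covers the peak consumption.

The answer depends only on the scaled cumulant generating function of the consumption, which we call the *fingerprint*. If two fingerprints differ, window sums separate the households under all charging strategies with capacity $o(\log T)$, where $T$ is the number of records. Our main result is the converse. If the fingerprints agree, a finite capacity lets either household produce readings with *exactly* the law of the other's consumption, forever. The strategy needs no forecasts. It knows both models and observes the state of its own household. For aperiodic households with finitely many consumption values, observing the consumption alone gives confusability tending to one with capacity $o(\log T)$.

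## 1. INTRODUCTION

A household can conceal its habits from a smart meter by charging and discharging an energy-storage device. Laforet, Buchmann and Böhm [13] asked which guarantees this can provide. They introduced *confusability*, the overlap between the distributions of a feature computed on the readings of two households. Their goal was to make re-identification and the prediction of labels such as the employment status fail.

Their guarantees concern one feature at a time and one family of strategies. Their experiments also show that long windows are hard to protect: weekend totals are far less confusable than evening totals. This leaves open what any strategy can achieve against an observer who keeps recording and may compute any feature.

**Scenario.** *Two households consume energy according to different stochastic models. Each has a storage device of finite capacity. An observer knows the models and the strategies, receives the readings of one household for an arbitrarily long time, and tries to tell which household it is.*

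Some information must leak, for example the mean consumption. More generally, the observer can learn

$$\Lambda(\theta)=\lim_{L\to\infty}\frac1L\ln \mathbb E\,e^{\theta(d(1)+\dots+d(L))},\qquad\theta\in\mathbb R,$$

where $d(t)$ is the actual consumption. This follows from a classical argument, which we adapt in Section 4.

Our main contribution is that *nothing else has to leak*, for the Markov households and lossless devices of Section 3. If two households have the same $\Lambda$, a controller that observes the state of one of them can impersonate the other, exactly and in real time. The models may differ in their states, consumption values, periods and initial distributions. The capacity depends on the models but not on the duration of the observation.

This yields a necessary and sufficient condition for lasting $(\sigma,m)$-confusability of a population, and another for aggregated clusters. We also examine how much $\Lambda$ reveals. For almost every Markov chain on given, rationally independent power levels, it reveals the transition matrix up to time reversal. For hidden-state models with integer consumption, in contrast, large families of different households share one fingerprint.

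## 2. RELATED WORK

### 2.1 Load Hiding with Batteries

Backes and Meiser [2] study differential privacy for battery-based load hiding. Hiding a single consumption event is closely related to private continual counting, for which tight error bounds have recently been obtained [3, 10]. Those bounds do not address the concealment of a household's statistical behavior.

Li, Khisti and Mahajan [14] express the least mutual-information rate for Markov demand as a dynamic program. Arrieta, Esnaola and Effros [1] bound this rate for general demand. Li and Oechtering [15] derive error exponents for hypothesis tests on managed loads with i.i.d. demand. We are not aware of an earlier characterization of the pairs of models that a finite battery can make indistinguishable.

### 2.2 Recovering Distributions from Perturbed Sums

Bártfai [4] solved the *stochastic geyser problem*: the partial sums of light-tailed i.i.d. variables determine their law even under errors $o(\log T)$. See also Erdős and Rényi [9]. Theorem 2 is a Markov version of this fact and uses the block estimator of Duffield et al. [7]. We claim no novelty for its method. The couplings of Komlós, Major and Tusnády [12] show that the logarithmic range is best possible when the future is known.

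For i.i.d. consumption the converse is trivial, because $\Lambda$ determines the law. It becomes a problem once the consumption has memory.

### 2.3 Coding of Markov Chains

Our strategy rests on a matrix equation $A*F=F*B$. Equations of this kind describe finite equivalence in symbolic dynamics, where the *beta function* plays the role of $e^\Lambda$ [20]. The conjecture that the beta function is a complete invariant there was disproved by Marcus and Tuncel [18]. A battery allows the entries of $F$ to be arbitrary compactly supported measures, and we prove completeness in this setting.

Several tools have precedents.

- Lemma 2 is a local-to-global principle in the spirit of the theorem of Einsiedler, Mouat and Tuncel [8] for polynomials.
- Making a signed measure nonnegative by convolution is classical [21]. The truncated Gaussian in Lemma 3 follows Mu, Pomatto, Strack and Tamuz [19].
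- Coupling two chains through an intertwining follows Diaconis and Fill [6].
- Bounded stopping rules that reach stationarity appear in Lovász and Winkler [17].

## 3. FUNDAMENTALS

### 3.1 System Model

We use the notation of [13]. In interval $t$, the household consumes $d(t)\in[0,M]$ and charges the device by $b(t)=c(t)-c(t-1)$. The meter reports $x(t)=d(t)+b(t)$. The constraints are $c(t)\in[0,C]$ and $|b(t)|\le\tau$. We assume $\tau\ge M$. Our strategies start from the public level $c(0)=C/2$ and keep $x(t)\in[0,M]$.

A signed measure is *piecewise analytic* if it is a finite linear combination of point masses and of densities $f\mathbf 1_I$, where $I$ is a compact interval and $f$ is real analytic in a neighborhood of $I$. Examples are finitely supported distributions, the Irwin–Hall distributions of [13], truncated Gaussians, and their finite mixtures.

**Definition 1 (Consumption model).** *A model $A$ consists of a finite state set, an initial distribution, and nonnegative piecewise analytic measures $A_{ii'}$ on $[0,M]$. From state $i$, independently of the earlier history, the household moves to $i'$ and consumes an amount in $E$ with probability $A_{ii'}(E)$. The state chain is irreducible. Its stationary distribution is $\pi_A$.*

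Periodic chains are allowed, so the state may include the time of day. We distinguish three kinds of randomized strategies, all of which may depend on the models.

- An *arbitrary* strategy may know the entire future.
- A *state-aware* strategy chooses $b(t)$ from the consumptions and the states entered in intervals $1,\dots,t$.
- A *load-only* strategy uses only $d(1),\dots,d(t)$, like the Power Control component of [13].

The last two coincide if the consumption identifies the state, as for the Markov demand of [14].

**Definition 2 (Confusability [13]).** *The confusability of a query for two households is the overlap $\int\min(d\mu,d\mu')$ of the laws $\mu,\mu'$ of its result. In a labeled population, a query is $(\sigma,m)$-confusable if each household has confusability at least $\sigma$ with at least $m$ households of a different label.*

Let $\sigma_T$ be the confusability of the complete series $x(1),\dots,x(T)$. Every feature of this series has confusability at least $\sigma_T$.

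### 3.2 The Fingerprint

For a compactly supported measure $\nu$, put $\hat\nu(\theta)=\int e^{\theta y}\nu(dy)$. We transform matrices entrywise.

**Definition 3 (Fingerprint).** *Let $\beta_A(\theta)$ be the Perron eigenvalue of $\hat A(\theta)$. The fingerprint of $A$ is the function $\Lambda_A=\ln\beta_A$ on $\mathbb R$.*

This agrees with the limit in Section 1, by (3) in Appendix A.

**Example 1.** *Household $B$ cycles through three activities $1\to2\to3\to1$. In each interval it stays or advances with probability $1/2$, and then consumes the amount $a_j$ of its activity $j$. Household $A$ cycles in the opposite direction. The matrix $\hat A(\theta)$ is similar to the transpose of $\hat B(\theta)$, so the fingerprints agree. If the $a_j$ are distinct, the first change of activity distinguishes the unprotected households.*

**Theorem 1.** *For any two consumption models $A$ and $B$, the following are equivalent.*

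*(a) $\Lambda_A=\Lambda_B$.*

*(b) Household $B$ has a state-aware strategy of finite capacity whose infinite series of readings has exactly the law of the actual consumption of $A$.*

*(c) There are arbitrary strategies, which may depend on $T$, with capacities $o(\log T)$ and $\limsup_T\sigma_T>0$.*

*If both models are aperiodic and have finitely many consumption values, these are also equivalent to:*

*(d) There are load-only strategies, which may depend on $T$, with capacities $o(\log T)$ and $\sigma_T\to1$.*

Both (b) and (d) clearly imply (c). Theorem 2 gives (c)⇒(a), Theorem 4 gives (a)⇒(b), and Theorem 5 gives (a)⇒(d). All proofs are in the appendix.

## 4. LIMITS OF CONFUSABILITY

A device changes the total of any window by at most $C$. The following feature exploits this. Fix $\theta\ne0$, and put

$$L=\left\lfloor\frac{\ln T}{4|\theta|M}\right\rfloor,\qquad J=\lfloor T/L\rfloor .$$

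Let $W_1,\dots,W_J$ be the metered totals of consecutive disjoint windows of length $L$, and define

$$q_\theta(x)=\frac1L\ln\Big(\frac1J\sum_{l=1}^J e^{\theta W_l}\Big).$$

**Theorem 2.** *For each model $A$ and each $\theta\neq0$ there is a constant $K$ such that, for all large $T$ and every arbitrary strategy of any capacity $C$,*

$$\Pr\Big(|q_\theta(x)-\Lambda_A(\theta)|>\frac{K(1+C)}{\ln T}\Big)\le\frac{K\ln T}{\sqrt T}.$$

*Hence, if $\Lambda_A\ne\Lambda_B$, there is $\eta>0$ such that $\sigma_T=O(T^{-1/2}\ln T)$ for all strategies with $C\le\eta\ln T$.*

The observer can compute $q_\theta$ without knowing the strategy. By Theorem 1, these features are complete: if none of them separates two households in the limit, a finite device can defeat all features simultaneously.

## 5. ACHIEVING CONFUSABILITY

### 5.1 The Balance Equation

Household $B$ is to impersonate $A$. Its controller keeps a *displayed state* $i$ of $A$ and a *debt* $u$. Consuming $d$ and reporting $x$ changes the debt to $u'=u+d-x$.

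Suppose that, given everything displayed so far, the true state $j$ and the debt have joint law $F_{ij}(du)$. We want this to remain true after the next interval. Since $u+d=x+u'$, this requires

$$\sum_jF_{ij}*B_{jj'}=\sum_{i'}A_{ii'}*F_{i'j'}\qquad\text{for all }i,j', \tag{1}$$

where $*$ denotes convolution. In short, $F*B=A*F$. For a finite capacity we want $F$ to have compact support.

**Theorem 3.** *If $\Lambda_A=\Lambda_B$, then (1) has a solution by nonnegative compactly supported measures with $\sum_jF_{ij}(\mathbb R)=1$ for every $i$.*

### 5.2 Solving the Balance Equation

After transformation, (1) reads $\hat F\hat B=\hat A\hat F$. Let $r_A(\theta)$ be a positive right Perron vector of $\hat A(\theta)$, and $\ell_B(\theta)$ a positive left Perron vector of $\hat B(\theta)$, both with entries summing to one. If the fingerprints agree, then

$$r_A(\theta)\,\ell_B(\theta) \tag{2}$$

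is a positive solution for each real $\theta$.

Two obstacles remain. First, (2) generally has complex singularities, so it is not the transform of compactly supported measures. Second, a signed measure with a positive transform need not be nonnegative. Lemmas 2 and 3 remove these obstacles.

Let $\mathcal R$ be the set of transforms of piecewise analytic signed measures.

**Lemma 1.** *(a) $\mathcal R$ is a ring of entire functions. It contains the real constants and $e^{a\theta}$ for all real $a$.*

*(b) If $g\in\mathcal R$ vanishes at $\theta_0\in\mathbb R$, then $g/(\theta-\theta_0)\in\mathcal R$.*

*(c) If $0\ne g\in\mathcal R$, there is $K$ with $e^{-K|\theta|}\le|g(\theta)|\le e^{K|\theta|}$ for all real $\theta$ of large modulus.*

**Lemma 2.** *Let $Z$ be a matrix over $\mathcal R$ with $n$ columns. Suppose that a continuous map $z:\mathbb R\to(0,\infty)^n$ satisfies $Z(\theta)z(\theta)=0$ for all $\theta$. Then there is $g\in\mathcal R^n$ with $Zg=0$ whose entries are positive on all of $\mathbb R$.*

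**Lemma 3.** *Let $\nu$ be a piecewise analytic signed measure with $\hat\nu>0$ on $\mathbb R$. Then $\nu*\kappa\ge0$ for some compactly supported probability measure $\kappa$.*

If all consumptions are integers, rounding the debt down preserves (1). In this case $F$ can be chosen on $\{0,\dots,R\}$ for some $R$, and finding it for a given $R$ is a linear feasibility problem.

## 6. CHARGING STRATEGY

Algorithm 1 turns a solution of (1) into a strategy for stationary households. Appendix F adds a start-up phase of bounded length that handles all other initial distributions exactly.

> **Algorithm 1: Impersonation Charging**
>
> **Private:** displayed state $i$, debt $u$
>
> **Start:** given the true state $j$, draw $(i,u)$ from $\pi_A(i)F_{ij}(du)$ conditioned on $j$
>
> **Input in interval $t$:** consumption $d(t)$, new true state $j'$
>
> 1. Set $v=u+d(t)$.
> 2. Draw $(x,i',u')$ from $A_{ii'}(dx)F_{i'j'}(du')$, conditioned on $j'$ and on $x+u'=v$.
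> 3. Set $(i,u)=(i',u')$.
> 4. Return $b(t)=x-d(t)$.

**Theorem 4.** *If $\Lambda_A=\Lambda_B$, there is a state-aware strategy of finite capacity under which the readings of $B$ have exactly the law of the consumption of $A$. The same strategy works for every initial state of $B$.*

**Example 2.** *We continue Example 1, with indices modulo 3. Let $F_{ij}$ have mass $1/3$ at*

$$u=\begin{cases}a_i-a_{i+1}&\text{if }j=i,\\ 0&\text{if }j=i+1,\\ a_{i-1}-a_i&\text{if }j=i-1.\end{cases}$$

*Substitution verifies (1) and gives a deterministic update. The display stays at $i$ if $j=i$, or if $j=i+1$ and the household advances. Otherwise it moves to $i-1$. For stationary households, the meter then shows an exact run of the reversed routine, and $|u|$ never exceeds the largest difference between the $a_j$.*

Algorithm 1 uses the true state. If the state is hidden, a block of recent consumptions can replace it as long as the debt is not extreme. The capacity needed is then smaller than any multiple of the logarithm in Theorem 2.

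**Theorem 5.** *Let $A$ and $B$ be aperiodic, with finitely many consumption values and $\Lambda_A=\Lambda_B$. For every $\eta>0$ there are load-only strategies, depending on $T$, with capacity $\eta\ln T$ and $\sigma_T\to1$.*

Letting $\eta$ decrease slowly with $T$ gives Theorem 1(d).

## 7. CONSEQUENCES

### 7.1 Re-Identification and Classification

**Corollary 1.** *Consider a finite labeled population of consumption models.*

*(a) Suppose that each household shares its fingerprint with at least $m$ households of a different label. Then state-aware strategies of finite capacity make every query $(1,m)$-confusable on every horizon. For each $\sigma<1$, a single state-aware strategy of finite capacity, which is not told which household it serves, achieves $(\sigma,m)$-confusability.*

*(b) Otherwise, for every finite capacity and every $\sigma>0$, no strategies make the complete series $(\sigma,m)$-confusable once $T$ is large.*

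The second statement of (a) matches the assumption in [13] that all households share one strategy. That paper also considers clusters that report only their total.

**Corollary 2.** *Consider two clusters, each of $n$ independent aperiodic households with jointly controlled devices. If the sums of their fingerprints agree, state-aware control with finite capacities can give the two aggregate series the same law. Otherwise their confusability tends to zero under all strategies of fixed finite capacity.*

### 7.2 What the Fingerprint Reveals

**Theorem 6.** *Fix $a_1,\dots,a_k>0$ that are linearly independent over $\mathbb Q$. Consider households that consume $a_j$ whenever they enter or stay in state $j$. Two irreducible transition matrices $P,Q$ give the same fingerprint if and only if all their corresponding principal minors agree. For Lebesgue-almost every $P$, this holds exactly when $Q$ is $P$ or its time reversal.*

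For these households, a finite device can hide the direction of time and no other property of the transition matrix. Hidden states and integer consumption change the picture.

**Theorem 7.** *Consider stationary models with $k\ge2$ states and consumption in $\{0,\dots,M\}$. For Lebesgue-almost every such model, the models with the same fingerprint produce a set of laws of $(d(1),\dots,d(2k-1))$ of dimension at least $(k-1)(kM-2)/2$.*

These models have $k^2(M+1)-k$ parameters. For large $k$ and $M$, the dimension in Theorem 7 is about half of this number. By Theorem 4, any two models in such a family can impersonate each other.

## 8. CONCLUSIONS

For the Markov households and lossless devices considered here, the fingerprint is exactly the information about the model that a state-aware controller must eventually disclose. Any confusability that stays positive with a finite capacity can be raised to one with a possibly larger finite capacity.

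Equality of fingerprints is a strong condition, so the characterization is also a warning about long-term metering. We have not determined the least capacity or given a practical bound on it. We also leave open whether load-only strategies can attain exact confusability with finite capacity when the states are hidden.

# APPENDIX

## A. PROOF OF THEOREM 2

Write $\beta=\beta_A(\theta)$, and let $K_0$ be the ratio of the largest to the smallest entry of $r_A(\theta)$. Comparing the all-ones vector $\mathbf 1$ with $r_A(\theta)$ gives, for every initial state $i$,

$$K_0^{-1}\beta^L\le \mathbb E_i\,e^{\theta(d(1)+\dots+d(L))}=(\hat A(\theta)^L\mathbf 1)_i\le K_0\beta^L. \tag{3}$$

Let $D_l$ be the actual consumption in window $l$, and put $Y_l=e^{\theta D_l}/\beta^L$. Both $\theta D_l$ and $L\ln\beta$ lie between $0$ and $\theta ML$. Hence $0\le Y_l\le e^{|\theta|ML}\le T^{1/4}$.

By (3), the conditional mean $\mu_l$ of $Y_l$, given the household's history before window $l$, lies in $[1/K_0,K_0]$. The variables $Y_l-\mu_l$ are martingale differences with second moments at most $\sqrt T$. By Chebyshev's inequality, their average has modulus at most $1/(2K_0)$, except with probability $4K_0^2\sqrt T/J$. Outside this event, $J^{-1}\sum_lY_l\in[1/(2K_0),2K_0]$.

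Under every strategy, $|W_l-D_l|\le C$. Therefore, outside the same event,

$$|q_\theta(x)-\Lambda_A(\theta)|\le\frac{|\theta|C+\ln(2K_0)}{L}.$$

This proves the first claim.

If $\Lambda_A(\theta)\ne\Lambda_B(\theta)$, then $\theta\ne0$. For small $\eta$ and large $T$, the error bound is less than half the difference for both models. Thresholding $q_\theta$ at the midpoint gives a test whose two error probabilities are $O(T^{-1/2}\ln T)$. Their sum bounds $\sigma_T$. □

## B. PROOF OF LEMMA 1

(a) Only the convolution of two densities $f\mathbf 1_I$ and $h\mathbf 1_{I'}$ needs an argument. Its value at $x$ is the integral of $f(y)h(x-y)$ over $I\cap(x-I')$. The interval $I+I'$ splits into at most three closed pieces on which both limits of integration are affine in $x$. On each piece, rescale the integration variable to $[0,1]$. The resulting integrand is holomorphic in $x$ on a fixed complex neighborhood of the piece, and so is the integral.

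(b) Let $g=\hat\nu$, and put

$$h(y)=e^{-\theta_0y}\int_{(y,\infty)}e^{\theta_0y'}\nu(dy').$$

Since $g(\theta_0)=0$, this function has compact support. It is piecewise analytic, and Fubini's theorem gives $\hat h=g/(\theta-\theta_0)$.

(c) Convolve $\nu$ with the uniform distribution on $[0,1]$. The result has a nonzero piecewise analytic density $f$, with $\hat f=g\cdot(e^\theta-1)/\theta$. Let $y_1$ be the right endpoint of its support. By analyticity, $f$ has a constant strict sign on some interval $(y_1-2\varepsilon,y_1)$. Suppose this sign is positive. For $\theta\ge0$,

$$\hat f(\theta)\ge e^{\theta(y_1-\varepsilon)}\int_{y_1-\varepsilon}^{y_1}f-e^{\theta(y_1-2\varepsilon)}\|f\|_1. \tag{4}$$

The first term dominates as $\theta\to\infty$, which gives the lower bound. The negative sign and the limit $\theta\to-\infty$ are symmetric. The upper bound follows from compact support. □

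This also shows that the signs of $g$ near $\pm\infty$ equal the signs of $f$ near the corresponding ends of its support.

## C. PROOF OF LEMMA 2

The ring $\mathcal R$ is an integral domain. By Lemma 1, each nonzero element has finitely many real zeros. Let $\mathcal K$ be its field of fractions, and let $q$ be the dimension of the kernel of $Z$ over $\mathcal K$. For all but finitely many real $\theta$, the kernel of $Z(\theta)$ has dimension $q$. In particular, $q\ge1$.

**Step 1: A solution positive near a given $\theta_0\in\mathbb R$.** Let $E$ be an $n\times q$ matrix over $\mathcal R$ whose columns form a basis of the kernel over $\mathcal K$.

Suppose $E(\theta_0)w=0$ for a real vector $w$ with $w_l\ne0$. Replace column $l$ by $Ew/(\theta-\theta_0)$, which lies in $\mathcal R^n$ by Lemma 1(b). This multiplies every $q\times q$ minor by $w_l/(\theta-\theta_0)$. A nonzero minor vanishes to finite order, so after finitely many replacements $E(\theta_0)$ has rank $q$.

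For $\theta\neq\theta_0$ near $\theta_0$, the columns of $E(\theta)$ now span the kernel of $Z(\theta)$. Thus the matrix $(E(\theta),z(\theta))$ has rank at most $q$. By continuity this also holds at $\theta_0$. Hence $z(\theta_0)=E(\theta_0)w$ for some real $w$, and $Ew$ is a solution that is positive near $\theta_0$.

**Step 2: Solutions positive near $\pm\infty$.** Order $\mathcal K$ by the sign for large positive $\theta$. Stiemke's alternative [22] states that either $Zg=0$ has a solution with all entries positive, or some row vector $y$ satisfies $yZ\ge0$ and $yZ\ne0$. It holds over every ordered field, since it follows from Fourier–Motzkin elimination.

The second case would give $y(\theta)Z(\theta)z(\theta)>0$ for large $\theta$, which is impossible. So the first case holds. Multiplying by the square of a common denominator gives a solution $g_+\in\mathcal R^n$ that is positive near $+\infty$. We obtain $g_-$ in the same way.

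**Step 3: Gluing.** By compactness, there are finitely many solutions $g_l$, including $g_\pm$, that are positive on open intervals $U_l$ covering $\mathbb R$. We take $U_\pm$ to be half-lines and all other $U_l$ to be bounded.

Multiply $g_\pm$ by $e^{\pm N\theta}$. By Lemma 1(c), for large $N$ every entry of $g_\pm$ dominates all entries of the other solutions as $\theta\to\pm\infty$.

Let $(\phi_l)$ be a continuous partition of unity subordinate to $(U_l)$, and put $h=\sum_l\phi_lg_l$. Then $h>0$ everywhere, and $h=g_\pm$ near $\pm\infty$. By domination and continuity, there is $K$ such that

$$\sum_l|g_l(\theta)|\le K\,h(\theta)\qquad\text{entrywise, for all real }\theta.$$

Each $\phi_l$ is constant near $\pm\infty$, so it extends to a continuous function of $\tanh\theta\in[-1,1]$. By Weierstrass's theorem, there are polynomials $p_l$ with $|p_l(\tanh\theta)-\phi_l(\theta)|\le1/(2K)$. It follows that

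$$\sum_lp_l(\tanh\theta)\,g_l(\theta)\ge h(\theta)/2>0.$$

Multiplying by a sufficiently high power of $\cosh\theta$ gives a positive solution in $\mathcal R^n$. □

## D. PROOF OF LEMMA 3

After convolution with a uniform distribution, we may assume that $\nu$ has a density $f$ as in Appendix B. Let its support lie in $[-Y,Y]$. Since $\hat f>0$, the density is positive near both ends of its support. Take $y_1$ and $\varepsilon$ as in (4), and choose $\Theta>0$ such that

$$\tfrac12e^{\theta(y_1-\varepsilon)}\int_{y_1-\varepsilon}^{y_1}f>e^{\theta(y_1-2\varepsilon)}\|f\|_1\qquad\text{for }\theta\ge\Theta, \tag{5}$$

and such that the mirrored inequality holds at the left endpoint.

Put $\kappa_s(x)=e^{-x^2/2s}\mathbf 1\{|x|\le2\Theta s\}$. Let $s$ be so large that $\Theta s\ge Y$ and $e^{-Y^2/2s}\ge1/2$. With $\theta=x/s$,

$$(f*\kappa_s)(x)=e^{-x^2/2s}\int_{|x-y|\le2\Theta s}f(y)\,e^{\theta y}e^{-y^2/2s}\,dy .$$

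If $|\theta|\le\Theta$, the domain contains the whole support. The integral then converges to $\hat f(\theta)$ uniformly as $s\to\infty$, so it is positive for large $s$.

If $\theta>\Theta$, the domain meets the support in the points $y\ge x-2\Theta s$. If $x-2\Theta s\ge y_1-2\varepsilon$, the integrand is nonnegative. Otherwise the domain contains $[y_1-2\varepsilon,y_1]$, and (5) shows that the integral is positive.

The case $\theta<-\Theta$ is symmetric. Normalizing $\kappa_s$ completes the proof. □

## E. PROOF OF THEOREM 3

The equation $X\hat B=\hat AX$ is a homogeneous linear system over $\mathcal R$. The positive solution (2) is continuous in $\theta$, because Perron eigenvalues of irreducible matrices are simple. Lemma 2 gives a matrix of piecewise analytic signed measures whose transforms are positive and solve the system. By uniqueness of transforms, this matrix satisfies (1).

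Apply Lemma 3 to each entry, and let $\kappa$ be the convolution of all the resulting probability measures. Convolving every entry with $\kappa$ preserves (1). It yields a nonnegative compactly supported solution $F$ with $\hat F>0$.

Finally, $\hat A(0)\hat F(0)\mathbf 1=\hat F(0)\hat B(0)\mathbf 1=\hat F(0)\mathbf 1$. By irreducibility, $\hat F(0)\mathbf 1$ is a constant vector. We divide $F$ by this constant. □

## F. PROOF OF THEOREM 4

Take $F$ from Theorem 3, with all entries supported in an interval of length $R$.

**Stationary households.** The probability vector $\pi_A\hat F(0)$ is invariant under $\hat B(0)$, so it equals $\pi_B$. The start of Algorithm 1 therefore gives $(i,j,u)$ the law $\pi_A(i)F_{ij}(du)$.

We show by induction that, given the history of displayed states and readings, $(j,u)$ has law $F_{ij}(du)$. Assume this at some time, and condition on that history. The household's next move depends only on $j$. Hence $(j',v)$ has law $(F*B)_{ij'}(dv)$.

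Let $\Gamma_i$ be the law $A_{ii'}(dx)F_{i'j'}(du')$ of a quadruple $(x,i',u',j')$. Under $\Gamma_i$, the pair $(j',x+u')$ has law $(A*F)_{ij'}$. By (1), this is the law of $(j',v)$. Line 2 thus produces a quadruple with law $\Gamma_i$.

Consequently, $(x,i')$ has law $A_{ii'}(dx)$, and given this pair, $(j',u')$ has law $F_{i'j'}(du')$. This completes the induction and shows that the display is a stationary run of $A$. Moreover, almost surely,

$$\Big|\sum_{t'\le t}(x(t')-d(t'))\Big|=|u(0)-u(t)|\le R\qquad\text{for all }t. \tag{6}$$

**Reaching stationarity in bounded time.** Consider a finite irreducible chain with stationary law $\pi$ and a given starting state. Let row $j$ of a matrix $H_n$ be the law of the state when we stop at the first visit to $j$, or at time $n$ if that comes earlier. Then $H_n\to I$. For large $n$, the vector $\pi H_n^{-1}$ is therefore a probability vector. Choosing the target $j$ according to it gives a bounded randomized stopping time at which the state has law exactly $\pi$.

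Let $N-1$ bound these stopping times for all starting states of $A$ and $B$.

**Arbitrary initial distributions.** The controller proceeds as follows.

1. It waits one interval and then applies the stopping rule for $B$. This ends at a time $\rho\le N$, after which the household is a stationary run of $B$.
2. It feeds that run to Algorithm 1 and obtains a stationary run of $A$, with initial state $i_0$ and values $x'(1),x'(2),\dots$. The state $i_0$ is known by time $N$, and $x'(t)$ by time $N+t$.
3. In intervals $1,\dots,N$, it reports an independent simulation of $A$ from the initial distribution of $A$.
4. From the simulated state, it samples the stopped path of $A$ conditioned on ending in $i_0$. It reports this path, of length $\rho'\le N$, followed by $x'(1),x'(2),\dots$.

The state $i_0$ has law $\pi_A$ and is independent of the simulation. So the stopped path has its unconditional law. By the strong Markov property, the concatenation is an exact run of $A$. Each value $x'(t)$ is available when it is needed, at time $N+\rho'+t$.

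At any time, at most $2N$ readings and $2N$ consumptions are not matched in a sum of the form (6). Hence $|c(t)-c(0)|\le R+2NM$, and $C=2R+4NM$ suffices. Since $x(t)$ and $d(t)$ lie in $[0,M]$, we also have $|b(t)|\le M\le\tau$. □

## G. PROOF OF THEOREM 5

We give a load-only strategy under which $B$ reports a block of zeros followed by a stationary run of $A$, up to total variation $o(1)$ over $T$ intervals. The same construction with $B=A$ serves the other household.

Let $k$ bound the number of states of both models, and let $\Sigma$ contain all their consumption values. For $e\in\Sigma$, let $B_e=(B_{jj'}(\{e\}))$. For a word $\omega$ over $\Sigma$, let $B_\omega$ be the corresponding matrix product and $S(\omega)$ the sum of its letters. Define $A_\omega$ likewise. Write $\ell=\ell_B$ and $\beta=\beta_B$. For a nonnegative row vector $p\ne0$, put $|p|=p\mathbf 1$ and $\bar p=p/|p|$.

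**Step 1: An invariant space.** Let $V_n(\theta)=\operatorname{span}\{\ell(\theta)B_\omega:\omega\in\Sigma^n\}$. The eigenvector equation gives $V_0\subseteq V_1$, and $V_{n+1}=\sum_eV_nB_e$. These spaces therefore increase and are constant from $n=k$ on. Thus $V_k(\theta)$ is invariant under every $B_e$.

By aperiodicity, $\ell(\theta)\hat B(\theta')^n$ converges to $\ell(\theta')$ after normalization. Hence $V_k(\theta')\subseteq V_k(\theta)$. By symmetry, $V=V_k(\theta)$ does not depend on $\theta$.

The rows of (2) lie in $V$. We add this linear condition to the system in Appendix E and obtain a solution $F$ whose rows are $V$-valued measures.

**Step 2: Smoothing.** Put

$$\Theta=33/\eta,\qquad s=8\ln T/\Theta^2,\qquad N=\lceil(\ln T)^{1/4}\rceil .$$

Let $\gamma_s$ be the centered Gaussian density of variance $s$. Set $H=F*B^{*N}$ and $G=H*\gamma_s$. Then $G$ satisfies (1), and its rows are positive $V$-valued densities $G_i(u)$ of total mass one.

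The support of $H$ lies within $O(N)$ of the origin, and $N^2/s\to0$. Expanding the Gaussian as in Appendix D gives, with $\theta=v/s$,

$$G_i(v-y)=\gamma_s(v)\,e^{\theta y}\,|\hat H_i(\theta)|\,\big(\ell(\theta)+o(1)\big), \tag{7}$$

uniformly for $|\theta|\le\Theta$ and $y\in[0,kM]$. Here we use that the normalized rows of $\hat H=\hat F\hat B^N$ converge to $\ell$ uniformly on compact sets, by the Perron–Frobenius theorem.

**Step 3: An update without the true state.** We work in blocks of $k$ intervals and maintain the invariant of Appendix F with $G$ in place of $F$. After reading a block $\omega\in\Sigma^k$, the controller computes $v=u+S(\omega)$. Given the displayed history, $(\omega,v,j')$ has density $p_\omega(j')$, where

$$p_\omega=G_i(v-S(\omega))\,B_\omega .$$

The controller must choose a pair $\xi=(\omega',i')$ with $\omega'\in\Sigma^k$ and $A_{\omega'}(i,i')>0$, and set $u'=v-S(\omega')$. The invariant and the law of the display are preserved if $(\xi,v,j')$ has density $h_\xi(j')$, where

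$$h_\xi=A_{\omega'}(i,i')\,G_{i'}(v-S(\omega')).$$

Iterating (1) gives $\sum_\omega p_\omega=\sum_\xi h_\xi$. Call this vector $g$.

Suppose $|v|\le\Theta s$. Consider the linear map $\Pi:\mathbb R^{\Sigma^k}\to V$ given by $\Pi\psi=\sum_\omega\psi(\omega)p_\omega/|g|$. By (7),

$$p_\omega/|g|=e^{\theta S(\omega)}\beta(\theta)^{-k}\ell(\theta)B_\omega+o(1).$$

The limiting vectors span $V$ for every $\theta$. By compactness of $[-\Theta,\Theta]$, for large $T$ the map $\Pi$ is onto and its pseudoinverse $\Pi^+$ has uniformly bounded norm. Define

$$\phi_\xi=\frac{|h_\xi|}{|g|}\Big(\mathbf 1+\Pi^+(\bar h_\xi-\bar g)\Big).$$

By (7), every $\bar h_\xi$ equals $\ell(\theta)+o(1)$, and so does their weighted average $\bar g$. Hence $\phi_\xi\ge0$ for large $T$. Linearity gives

$$\sum_\xi\phi_\xi(\omega)=1,\qquad\sum_\omega\phi_\xi(\omega)\,p_\omega=h_\xi .$$

So choosing $\xi$ with probability $\phi_\xi(\omega)$ performs the required update exactly, without using $j'$.

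**Step 4: Error and capacity.** Consider an ideal controller for a stationary household. It starts as in Algorithm 1, with $G$ in place of $F$. It uses Step 3 if $|v|\le\Theta s$, and otherwise chooses $\xi$ with probability $h_\xi(j')/g(j')$. Its display is an exact stationary run of $A$.

At each block, its debt is distributed as a Gaussian of variance $s$ plus a term of size $O(N)$. For large $T$,

$$\Pr(|v|>\Theta s)\le2e^{-\Theta^2s/4}=2T^{-2}.$$

The same bound holds for the initial debt. With probability $1-O(1/T)$, none of these exceptional events occurs within $T$ intervals.

The real controller ignores the first $N$ consumptions. The true state then has law $\pi_B+o(1)$. The controller draws $(i,u)$ from its ideal marginal, independently of that state. Since $u/s\to0$ in probability and $\ell(0)=\pi_B$, equation (7) shows that this start is within $o(1)$ of the ideal one in total variation.

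It reports $N+k$ zeros, and then each chosen block during the following $k$ intervals. If an exceptional event occurs, it stops using the device. Its readings are thus within $o(1)$ of the required law. Throughout,

$$|c(t)-c(0)|\le2\Theta s+O(N)=\big(\tfrac{16}{33}\eta+o(1)\big)\ln T,$$

so capacity $\eta\ln T$ suffices for large $T$. □

## H. PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** Choose one representative model for each fingerprint. By Theorem 4, every household can impersonate its representative. This gives $(1,m)$-confusability.

The common strategy first reports $N$ zeros while it observes states and consumptions. By the ergodic theorem, for large $N$ it identifies the household's matrix of measures among the finitely many candidates with probability at least $\sigma$. It then runs the corresponding strategy of Theorem 4. It stops using the device if that strategy becomes undefined or infeasible. The extra capacity is $2NM$.

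Theorem 4 holds from every starting state. Given a correct identification, the readings are therefore $N$ zeros followed by an exact run of the representative. Households with equal fingerprints thus have overlap at least $\sigma$.

Part (b) follows by applying Theorem 2 to the finitely many pairs with different fingerprints. □

**Corollary 2.** The total consumption of a cluster follows a model on the product state space. This model is irreducible by aperiodicity, and its measures are piecewise analytic by Lemma 1. Its transformed matrix is the Kronecker product of the individual ones, so the fingerprints add. Sharing the charge equally turns the devices into one with capacity $nC$ and rate $n\tau\ge nM$. Now apply Theorems 2 and 4. □

## I. PROOF OF THEOREM 6

Let $Z=\operatorname{diag}(z_1,\dots,z_k)$. The transformed matrix is $PZ$ at $z_j=e^{\theta a_j}$. Up to sign, the coefficients of $p_P(z)=\det(I-PZ)$ are the principal minors of $P$. Equal minors therefore give equal characteristic polynomials, and hence equal fingerprints.

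For the converse, we first show that $p_P$ is irreducible. It has degree at most one in each variable. In a proper factorization, the two factors would thus involve disjoint sets of variables. The formal series

$$\ln p_P=-\sum_{n\ge1}\operatorname{tr}\big((PZ)^n\big)/n$$

would then have no monomial involving both sets. But a closed walk through all states contributes such a monomial. No cancellation is possible, because $P\ge0$.

The homogenization $\chi_P(\lambda,z)=\lambda^{\deg p_P}p_P(z/\lambda)$ is therefore irreducible, and it is monic in $\lambda$. If $\chi_P\ne\chi_Q$, their resultant in $\lambda$ is a nonzero polynomial in $z$. Equal fingerprints make it vanish at $z_j=e^{\theta a_j}$ for all $\theta$. This is impossible: by rational independence, distinct monomials become distinct exponentials, which are linearly independent. Hence $p_P=p_Q$.

We now use the theorem of Hartfiel and Loewy [11, 16]; see also [5]. Suppose $P$ is irreducible and has no *cut*, that is, no set $S$ with $2\le|S|\le k-2$ for which both $P[S,S^c]$ and $P[S^c,S]$ have rank at most one. Then every matrix with the same principal minors equals $D^{-1}PD$ or $D^{-1}P^\top D$ for an invertible diagonal $D$.

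Almost every stochastic matrix is irreducible and has no cut. If $Q$ is stochastic, the diagonal of $D$ is a fixed vector of $P$ in the first case and of $P^\top$ in the second. It is then constant or proportional to the stationary distribution, respectively. So $Q$ is $P$ or its time reversal. Both have the principal minors of $P$. □

## J. PROOF OF THEOREM 7

Describe a model by matrices $A_0,\dots,A_M$, as in Appendix G. The models with positive entries form an open subset of an affine space of dimension $D=k^2(M+1)-k$.

The fingerprint is determined by $\chi=\det(\lambda I-\sum_ez^eA_e)$. The coefficient of $\lambda^{k-l}$ has degree at most $lM$ in $z$, and $\chi(1,1)=0$. So $\chi$ ranges over a subset of an affine space of dimension

$$D'=Mk(k+1)/2+k-1.$$

At almost every model, the polynomial map from models to $\chi$ has locally constant rank. Its fiber there has local dimension at least $D-D'$.

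Let $U$ have rows $\pi_AA_0^n$ and let $V$ have columns $A_0^n\mathbf 1$, for $0\le n<k$. Call the model *minimal* if $\det(UV)\ne0$. This determinant is a rational function of the parameters. It is not identically zero: if all transition probabilities are $1/k$ and $A_0$ is diagonal with distinct small entries, then $U$ and $V$ are Vandermonde matrices up to a factor. So the minimal models form an open set of full measure.

The law of the first $2k-1$ consumptions determines $UV$ and all $UA_eV$. If two minimal models $A,A'$ share this law, then $S=U'^{-1}U=V'V^{-1}$ satisfies

$$A'_e=SA_eS^{-1},\qquad S\mathbf 1=\mathbf 1.$$

The minimal models with a given law thus form a set of dimension at most $k^2-k$.

Restrict the semialgebraic map from models to laws to the minimal models in a fiber of $\chi$ as above. By the fiber-dimension inequality, its image has dimension at least

$$D-D'-(k^2-k)=\frac{(k-1)(kM-2)}2 .\qquad\square$$
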